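\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\hat}{\widehat}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\qqed}{\hfill $\Box$ \medskip}

\begin{document}

\title{Faster than Root-$n$ Estimation for Spatio-Temporal Models\\
with Heterogeneous Coefficients and Nearly Singular Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a stable spatio-temporal autoregression in which each of $p$ locations has its own three coefficients. It is observed for $n\ge C\log p$ periods. The error vectors are i.i.d.\ and sub-Gaussian, with bounded variances and an otherwise unrestricted, unknown covariance matrix. Let $T_k$ be the sum of the eigenvalues of this matrix after the $k$ largest are removed. We construct an estimator whose total squared error is $O_p\{(T_k+k\log p)/n\}$ for any $\log p\le k\le cn$. This holds on every network of bounded degree, for all but a fraction $1/p$ of the coefficient vectors in a small cube around any uniformly identified one. Conversely, no estimator improves on $T_{2n}/n$ uniformly over a neighbourhood of any given Gaussian model. Thus, when the eigenvalues decay and $p$ is large, the coefficients can be estimated faster than root-$n$ without any smoothness across locations. We obtain the minimax rate for polynomial decay on a ring, and exact recovery when the error covariance has rank at most $cn$ and small leverages. Heterogeneity is essential: with equal coefficients root-$n$ can be the best rate even for errors of rank four.
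\end{abstract}

\section{Introduction}

Spatial autoregressions (Cliff and Ord, 1973) and their dynamic panel versions (Yu et al., 2008) describe how an outcome at one location responds to its neighbours and to the past. Dou, Parrella and Yao (2016) give each of $p$ locations its own coefficients and leave the error covariance matrix $\Sigma$ unrestricted. To avoid this $p\times p$ nuisance parameter they fit a Yule-Walker equation one row at a time, and obtain root-$n$ asymptotic normality from $n$ periods when $o(\sqrt n)$ equations are used for each row. Gao et al.\ (2019) and Reuvers and Wijler (2024) carry the method over to banded and sparse coefficient matrices. Aquaro et al.\ (2021) use quasi-likelihood with purely idiosyncratic errors.

Strong cross-sectional dependence in heterogeneous panels is usually modelled by a fixed number of factors plus idiosyncratic noise. See Pesaran (2006), Chudik and Pesaran (2015), Avarucci and Zaffaroni (2019) and, for spatial dynamic panels, Chen et al.\ (2025). The coefficients of a single unit are then estimated at the root-$n$ rate. Another line of work weights the equations by an estimate of $\Sigma^{-1}$, following Zellner and Theil (1962). For exogenous regressors, Jain and Tewari (2015) analyse the iterated form of this method with fewer equations than observations, and Tan et al.\ (2018) treat large systems with sparse $\Sigma^{-1}$.

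Theorem 4 of Dou et al.\ (2016) raises a different possibility. The examples following it suggest that strong spatial dependence can make additional locations helpful, so that the rate improves to as much as $1/n$ although every location brings three new parameters. Those examples cannot occur; see Remark 2 below. This leaves the question of how fast the coefficients can be estimated when $\Sigma$ is unrestricted and $p$ may be far larger than $n$.

We answer it in terms of the eigenvalues $\sigma_1\ge\cdots\ge\sigma_p$ of $\Sigma$ and the tail sums $T_k=\sum_{j>k}\sigma_j$. Estimation row by row gives a total squared error of order $T_0/n$. We show that a number of leading eigenvalues proportional to $n$ can typically be deleted from this sum, and that no more than $2n$ can. Throughout, the model is stable, the error vectors are i.i.d.\ and sub-Gaussian with bounded variances, and $n\ge C\log p$.
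\begin{itemize}
\item A single estimator has total squared error $O_p(T_k/n)$ for any $\log p\le k\le cn$, provided that the coefficients remain well identified after the leading components of the errors are discounted (Theorem \ref{th1}). It needs no number of factors, eigenvalue gap or sparsity of $\Sigma$.
\item On networks of bounded degree this proviso is generic. For any $\Sigma$, the error is $O_p\{(T_k+k\log p)/n\}$ at all but a fraction $1/p$ of the coefficient vectors in a small cube around any uniformly identified one (Theorem \ref{th2} and Corollary \ref{co1}). The term $k\log p$ disappears if no location has large leverage. Errors of rank at most $cn$ then allow exact recovery.
\item Around every Gaussian model, every estimator has worst-case squared error of order at least $T_{\min(2n,p/2)}/n$ (Theorem \ref{th3}).
\end{itemize}
For well identified models on a ring with $T_j\le Cp\,j^{-2\beta}$, the minimax rate per location is therefore
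\[
\max\{\,n^{-1/2-\beta},\ n^{-1/2}p^{-\beta}\,\}
\]
(Corollary \ref{co2}). Additional locations improve the rate until $p$ reaches the order of $n$.

It is classical that a known singular error covariance yields exact restrictions in a regression (Theil, 1971). The difficulty here is that $\Sigma$ is unknown and the regressors are generated by the same nearly singular errors. They may themselves be close to low rank, a case excluded in the theory of regression with an overstated number of factors (Moon and Weidner, 2015). Removing the principal components of preliminary residuals may then remove the very estimation error that we wish to correct. We prevent this with a ridge that shrinks geometrically but always dominates the current error. A shrinking ridge is familiar from iteratively reweighted least squares (Daubechies et al., 2010; Mohan and Fazel, 2012), and our instruments come from an $L_1$-regularized first stage as in Belloni et al.\ (2012). Generic heterogeneity of dynamics is also used by Forni et al.\ (2015), for the different purpose of representing singular processes by finite autoregressions. Our proof of genericity rests on an invariance of the model under shifts of its autoregressive matrix.

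Section 2 defines the model and the estimator, and Section 3 states the results. Section 4 works out two examples, and Section 5 lists what remains open. The proofs are in the Appendix.

\section{Model and Estimation Method}
\subsection{Models}

We observe $y_0,\ldots,y_n\in\R^p$, with $p\ge3$, from
\begin{equation}\label{model}
y_t=D(\lambda_0)Wy_t+D(\lambda_1)y_{t-1}+D(\lambda_2)Wy_{t-1}+\ve_t .
\end{equation}
Here $D(\lambda_k)={\rm diag}(\lambda_{k1},\ldots,\lambda_{kp})$ is unknown, and the known weight matrix $W$ has rows $w_i^T$ and zero diagonal. The matrix $\Sigma={\rm Var}(\ve_t)$ is unknown and may be singular. With
\[
S=I-D(\lambda_0)W,\qquad A=S^{-1}\{D(\lambda_1)+D(\lambda_2)W\},
\]
the stationary solution is $y_t=\sum_{l\ge0}A^lS^{-1}\ve_{t-l}$.

Put $\theta_i=(\lambda_{0i},\lambda_{1i},\lambda_{2i})^T$ and stack these vectors in $\theta\in\R^{3p}$. Let $\mathcal F_t$ be generated by the errors up to time $t$. The regressors at location $i$ and their predictable parts are
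\[
v_{it}=(w_i^Ty_t,\ y_{i,t-1},\ w_i^Ty_{t-1})^T,\qquad
z_{it}=\E(v_{it}\mid\mathcal F_{t-1})=(w_i^TAy_{t-1},\ y_{i,t-1},\ w_i^Ty_{t-1})^T .
\]
Let $V_t$ and $Z_t$ be the $p\times3p$ block diagonal matrices with blocks $v_{it}^T$ and $z_{it}^T$. Then (\ref{model}) reads $y_t=V_t\theta+\ve_t$, and the Yule-Walker equation is
\begin{equation}\label{yw}
\E\{(y_t-V_t\theta)y_{t-1}^T\}=0 .
\end{equation}

\subsection{System Yule-Walker estimation with a shrinking ridge}

The estimator has two inputs: the bound $K$ of conditions C1 and C2 below, and a small constant $\kappa>0$. Let $m=\lfloor n/2\rfloor$. Write $\av{\cdot}_1$ for the average over $1\le t\le m$ and $\av{\cdot}_2$ for the average over $m<t\le2m$.

First we estimate the instruments. Let $\hat\pi_i$ minimize $\av{(w_i^Ty_t-\pi^Ty_{t-1})^2}_1$ over $\|\pi\|_1\le K^2$. Define $\hat z_{it}$ and $\hat Z_t$ by putting $\hat\pi_i^Ty_{t-1}$ in place of $w_i^TAy_{t-1}$.

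Next set $\theta^{(0)}=0$ and $\mu_r=3K^2p\,2^{-r}$. In round $r=0,1,\ldots$ compute
\[
\hat\Sigma_r=\av{(y_t-V_t\theta^{(r)})(y_t-V_t\theta^{(r)})^T}_1,\qquad
\hat\Omega_r=\mu_r(\hat\Sigma_r+\mu_rI)^{-1},\qquad
\hat J_r=\av{\hat Z_t^T\hat\Omega_rV_t}_2 .
\]
The round is \emph{accepted} if
\begin{equation}\label{check}
\tr(I-\hat\Omega_r)\le\kappa^3n\qquad\text{and}\qquad s_{\min}(\hat J_r)\ge\kappa,
\end{equation}
where $s_{\min}$ is the smallest singular value. In that case we go on to the next round with
\begin{equation}\label{update}
\theta^{(r+1)}=\hat J_r^{-1}\av{\hat Z_t^T\hat\Omega_ry_t}_2 .
\end{equation}
At the first round $r$ that is not accepted we return $\hat\theta=\theta^{(r)}$. If all rounds are accepted, $\hat\theta$ is the limit of $\theta^{(r)}$, or zero if there is no limit.

The update (\ref{update}) solves $3p$ linear combinations of the sample version of (\ref{yw}). These combinations mix different rows, so that the dominant components of the errors cancel. The first check in (\ref{check}) limits the number of components being cancelled. The second ensures that enough variation is left in the regressors.

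\section{Theoretical properties}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For a vector $\|\cdot\|_\infty$ is the largest absolute entry, and for a matrix $|M|=(|M_{ij}|)$. The relation $M\preceq M'$ means that $M'-M$ is positive semidefinite, and $e_i$ is the $i$-th coordinate vector. The conditions involve one constant $K\ge1$.

\begin{itemize}
\item[C1.] $\|\theta\|_\infty\le K$ and $S$ is invertible. Each of $|W|$, $|S^{-1}|$ and $\sum_{l\ge0}|A^l|$ has row and column sums at most $K$.
\item[C2.] The vectors $\ve_t$ are i.i.d.\ with mean zero, $\max_i\Sigma_{ii}\le K$, and $\E\exp(a^T\ve_t)\le\exp(Ka^T\Sigma a)$ for all $a\in\R^p$. The process $y_t$ is the stationary solution.
\item[C3.] $\lambda_{\min}\{\E(z_{it}z_{it}^T)\}\ge1/K$ for all $i$.
\end{itemize}

\noindent{\bf Remark 1}. Apart from the bound on $\theta$, C1 consists of conditions A1, B2 and B3 of Dou et al.\ (2016). C3 is a uniform version of their rank condition A3, and is what we mean by uniform identification. C2 asks for lighter tails than their B1, but drops independence across locations. It holds for Gaussian errors with any covariance matrix whose diagonal is bounded by $K$.

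\medskip
For $\mu>0$ let $\Pi_\mu=\Sigma(\Sigma+\mu I)^{-1}$, and let $\Pi_0$ be the projection on the range of $\Sigma$. Define
\[
\Omega_\mu=I-\Pi_\mu,\qquad d(\mu)=\tr\Pi_\mu,\qquad
\gamma(\mu)=\lambda_{\min}\{\E(Z_t^T\Omega_\mu Z_t)\}.
\]
The matrix $\Omega_\mu$ discounts the principal components with variance above $\mu$, and $d(\mu)$ is their effective number. We call the diagonal entries of $\Pi_\mu$ the leverages. The quantity $\gamma(\mu)$ measures the identification that survives the discounting. It is nondecreasing in $\mu$, and C3 says that its limit at infinity is at least $1/K$. For every integer $k\ge1$,
\begin{equation}\label{dk}
d(\mu)\le2k\qquad\text{whenever }\mu\ge T_k/k .
\end{equation}

\subsection{Upper bounds}

\begin{theorem}\label{th1}
Let C1 and C2 hold. There are positive constants $\kappa_0$ and $C$, depending only on $K$, with the following property. Let $\kappa\le\kappa_0$ and $\log p\le s\le\kappa^4n$, and let $\mu\ge0$ satisfy $d(\mu)\le\kappa^4n$ and $\gamma(\mu)\ge C\kappa$. Then with probability at least $1-Ce^{-s}$,
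\[
\|\hat\theta-\theta\|^2\le\frac{C\mu\{d(\mu)+s\}}{\kappa^2n}.
\]
Terminating the iteration after at most $R$ updates adds at most $\mu_R$ to this bound.
\end{theorem}

The estimator does not depend on $\mu$ or $s$. By (\ref{dk}), the choice $\mu=T_k/k$ and $s=k$ gives a bound of order $T_k/n$. The next theorem shows that the condition on $\gamma(\mu)$ typically follows from C3.

\begin{theorem}\label{th2}
Let C1--C3 hold at $\theta^0$, and let every row and column of $W$ have at most $K$ nonzero entries. There is $h_0=h_0(K)>0$ such that for each $h\in(0,h_0]$ the following holds with a constant $c_*=c_*(K,h)>0$. If $\mu\ge0$ and
\begin{equation}\label{lev}
\max_i(\Pi_\mu)_{ii}\le c_*/\log p,
\end{equation}
then $\gamma(\mu)\ge c_*$ for all $\theta$ in the cube $\{\|\theta-\theta^0\|_\infty\le h\}$ outside a subset of relative volume at most $1/p$. Condition (\ref{lev}) is automatic when $\mu\ge(K/c_*)\log p$.
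\end{theorem}

\begin{corollary}\label{co1}
In the setting of Theorem \ref{th2}, compute $\hat\theta$ with $2K$ in place of $K$ and with $\kappa$ sufficiently small in terms of $(K,h)$. There are $c,C>0$, depending only on $(K,h,\kappa)$, with the following property. For any integer $k$ with $\log p\le k\le cn$, and all $\theta$ in the cube outside a subset of relative volume at most $1/p$, the following hold with probability at least $1-Ce^{-k}$.
\begin{itemize}
\item[(i)] $\|\hat\theta-\theta\|^2\le C(T_k+k\log p)/n$.
\item[(ii)] If (\ref{lev}) holds at $\mu=T_k/k$, then $\|\hat\theta-\theta\|^2\le CT_k/n$. In particular $\hat\theta=\theta$ if ${\rm rank}(\Sigma)\le k$ and (\ref{lev}) holds at $\mu=0$.
\end{itemize}
\end{corollary}

Beyond C3, part (i) places no condition on the eigenvectors of $\Sigma$. It gives an average squared error per location of $o_p(1/n)$ whenever $(T_k+k\log p)/p\to0$ for some permitted $k$.

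\subsection{A lower bound and the minimax rate}

\begin{theorem}\label{th3}
Let C1 hold at $\theta^0$, let $\Sigma$ be a covariance matrix with $\max_i\Sigma_{ii}\le K$, and put $k=\min(2n,\lfloor p/2\rfloor)$. Let $\mathcal N$ be the set of stationary Gaussian models (\ref{model}) with coefficients $\theta$ and error covariance $\Sigma+\Psi$, where $\Psi\succeq0$ and
\[
\|\theta-\theta^0\|_\infty^2\le\frac{T_k}{np},\qquad {\rm rank}(\Psi)\le2n,\qquad
\max_i\Psi_{ii}\le\frac{T_k}{p},\qquad\|\Psi\|\le\frac{3T_k}{k}.
\]
There are $c,C>0$, depending only on $K$, such that for $n\ge C\log p$ every estimator $\tilde\theta$ satisfies
\[
\sup_{\mathcal N}P\big(\|\tilde\theta-\theta\|^2\ge c\,T_k/n\big)\ge c .
\]
Throughout $\mathcal N$ the tail sums satisfy $T_j(\Sigma+\Psi)\le2T_{\lfloor j/2\rfloor}(\Sigma)$ for all $j$.
\end{theorem}

The last assertion shows that the perturbation $\Psi$ preserves any polynomial rate of decay of the spectrum. It is too small to change the order of the tail sums, but it has too many components to be learned from $n$ periods.

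For $\beta>0$ put $N=\min(n,p)$. Let $\mathcal P_\beta$ be the class of models with a given $W$ that satisfy C1, C2,
\[
T_j\le Kp\,j^{-2\beta}\ \text{ for all }j\ge1,\qquad\text{and}\qquad\gamma(pN^{-1-2\beta})\ge1/K .
\]

\begin{corollary}\label{co2}
Let $\kappa$ be sufficiently small in terms of $K$. There are $c,C>0$, depending only on $(K,\beta,\kappa)$, such that the following hold for $n\ge C\log p$.
\begin{itemize}
\item[(i)] For every model in $\mathcal P_\beta$, $\ p^{-1}\|\hat\theta-\theta\|^2\le Cn^{-1}N^{-2\beta}$ with probability at least $1-Ce^{-cN}$.
\item[(ii)] Let $W$ be the ring of Section 4 and let $K$ be sufficiently large in terms of $\beta$. Then for every estimator $\tilde\theta$ there is a model in $\mathcal P_\beta$ under which $p^{-1}\|\tilde\theta-\theta\|^2\ge cn^{-1}N^{-2\beta}$ with probability at least $c$.
\end{itemize}
\end{corollary}

\noindent{\bf Remark 2}. Combining rows is what produces these rates. For fixed $p$ and under C1--C3, an estimator that applies instruments from $y_{t-1}$ to the $i$-th equation alone has asymptotic covariance at least $\Sigma_{ii}\{\E(z_{it}z_{it}^T)\}^{-1}/n$. The traces add up to order $T_0/n$.

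Theorem 4 of Dou et al.\ (2016) does not contradict this. Let $\Sigma_0={\rm Var}(y_t)$. In their condition A5, $s_0$ and $s_1$ bound moments of some order $q>4$ of $e_i^T\Sigma_0y_t$ and $y_{it}$, and $s_2$ is the order of $e_i^T\Sigma_0^2e_i=\E\{(e_i^T\Sigma_0y_t)y_{it}\}$. H\"older's inequality gives $s_2=O\{(s_0s_1)^{1/q}\}$. Their two examples with fast rates have $s_0\asymp s_2\asymp p$ and $s_1=O(\sqrt p)$, which is incompatible with this bound.

\section{Two examples}

In both examples $p$ is a multiple of 4 and the locations form a ring. Thus $w_{ij}=1/2$ if $j\equiv i\pm1\pmod p$, and $w_{ij}=0$ otherwise. The errors are Gaussian.

\subsection{Scenario 1: heterogeneous coefficients}

Let $\lambda_{0i}=\lambda_{2i}=0$, and let $\lambda_{1i}=b/5$ when $i\equiv b\pmod4$, $b=1,\ldots,4$. Let $\Sigma$ be circulant with eigenvalue $p(1+|f|)^{-1-2\beta}$ at the integer frequency $f\in(-p/2,p/2]$. Its diagonal entries lie between 1 and a constant depending on $\beta$. The case $\beta=1/2$ corresponds to errors with the roughness of Brownian motion along the ring. We show that
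\begin{equation}\label{ring}
\gamma(\mu)\ge c(\beta)>0\qquad\text{for all }\mu\ge p^{-2\beta}.
\end{equation}

Let $P$ project on the frequencies $|f|<p/8$. The other eigenvalues are at most $8^{1+2\beta}p^{-2\beta}$, so $\Omega_\mu\succeq c(I-P)$. Two frequencies in the range of $P$ differ by less than $p/4$. Hence each residue class modulo 4 carries exactly a quarter of the squared norm of any vector in that range. If $x$ vanishes on one residue class, it follows that $\|Px\|^2\le\frac34\|x\|^2$, and so $x^T\Omega_\mu x\ge c\|x\|^2$.

For $a\in\R^{3p}$ write $Z_ta=My_{t-1}$. Row $i$ of $M$ is supported on $\{i-1,i,i+1\}$, and $\|M\|_F\ge c\|a\|$ because $\lambda_{1,i-1}\ne\lambda_{1,i+1}$. Let $E_b$ be the coordinate projection on class $b$. Since the Vandermonde matrix of the four numbers $b/5$ is invertible,
\[
\E\|\Omega_\mu^{1/2}Z_ta\|^2
=\sum_{l\ge0}\Big\|\sum_{b=1}^4(b/5)^l\,\Omega_\mu^{1/2}ME_b\Sigma^{1/2}\Big\|_F^2
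\ge c\sum_{b=1}^4\|\Omega_\mu^{1/2}ME_b\Sigma^{1/2}\|_F^2 .
\]
The rows of $ME_b$ in class $b+2$ vanish, and every other row has at most one nonzero entry. The last sum is therefore at least $c\sum_b\|ME_b\Sigma^{1/2}\|_F^2\ge c\|M\|_F^2$. This proves (\ref{ring}).

By Lemma \ref{le1}, (\ref{ring}) persists on a whole cube of fixed radius around this $\theta$, which includes nonzero spatial coefficients. For $\beta=1/2$ and $n\ge C\log p$, the error per location on that cube is $O_p[\max\{n^{-1},(np)^{-1/2}\}]$.

\subsection{Scenario 2: equal coefficients}

Let $\lambda_{0i}=\lambda_{1i}=0$ and $\lambda_{2i}=1/2$ for all $i$. Let $\Sigma_{ij}=1$ if $i\equiv j\pmod4$, and $\Sigma_{ij}=0$ otherwise. Then $\Sigma$ has rank 4, and $y_t$ consists of repeated copies of a four-dimensional autoregression with identity innovation covariance. C3 holds because
\[
z_{it}=\big(\tfrac14(y_{i,t-1}+y_{i+2,t-1}),\ y_{i,t-1},\ \tfrac12(y_{i-1,t-1}+y_{i+1,t-1})\big)^T .
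\]

Now add $n^{-1/2}$ to every $\lambda_{1i}$, with $n\ge16$. The data still reduce to a stable four-dimensional Gaussian autoregression. The Kullback-Leibler divergence between the two laws is bounded by an absolute constant, while the squared distance between the coefficient vectors is $p/n$. So every estimator has squared error at least $p/(4n)$, with probability bounded away from zero, under one of the two models. Root-$n$ cannot be improved here, even if $\Sigma$ is known.

On the other hand, $(\Pi_0)_{ii}=4/p$. For large $p$ and $n\ge C\log p$, Corollary \ref{co1}(ii) gives exact recovery at all but a fraction $1/p$ of a small cube around the same point. The exceptional set in Corollary \ref{co1} therefore cannot be dispensed with.

\section{Final remark}

Location-specific coefficients and an unrestricted error covariance are usually regarded as two costs. Under the conditions above, their combination can make estimation faster than root-$n$. A gain in rate needs $T_k/p$ to be small, so idiosyncratic noise of fixed variance at all $p\gg n$ locations leaves the rate at root-$n$.

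Several questions remain. The upper and lower bounds delete $cn$ and $2n$ eigenvalues respectively, so they match for polynomial decay but not for exponential decay. Our bounds concern the error summed over locations, and we have not derived a limiting distribution. The constant $\kappa$ is not calibrated, and we have not studied the estimator numerically. Genericity is proved only for networks of bounded degree.

\section*{Appendix: Proofs}

We prove the theorems and corollaries first. Four lemmas that they use are stated and proved at the end. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $K$ unless the statement being proved allows more, and $\rho=1-1/(2K)$.

We often use the following facts. Let $U_t$ be block diagonal with blocks $u_{it}^T$, let $\av{\cdot}$ be an average or an expectation, and let $\bar u=\max_i\av{\|u_{it}\|^2}$. For $M\succeq0$,
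\begin{equation}\label{block}
\av{\|U_ta\|^2}\le\bar u\|a\|^2,\qquad\|\av{U_t^TMU_t}\|\le\bar u\|M\|,\qquad\tr\av{U_t^TMU_t}\le\bar u\tr M .
\end{equation}
For a $p\times p$ matrix $M$ and $\nu>0$ put
\[
g(M)=\av{\hat Z_t^TM\ve_t}_2,\qquad H(M)=\av{\hat Z_t^TM(V_t-Z_t)}_2,\qquad B_i=\av{\ve_t\hat z_{it}^T}_2,
\]
\[
\bar\Sigma=\av{\ve_t\ve_t^T}_1,\qquad\bar\Omega_\nu=\nu(\bar\Sigma+\nu I)^{-1}.
\]
For $\nu\ge0$ put $\delta_\nu=[\{d(\nu)+s\}/m]^{1/2}$. Call $\nu>0$ \emph{admissible} if $d(\nu)\le c_0m$, where $c_0$ is the constant in Lemma \ref{le4}.

\medskip\noindent{\bf Proof of Theorem \ref{th1}.}
Since $\tr\Sigma\le Kp\le\mu_0$, we have $d(\mu_0)\le1$ and $\Omega_{\mu_0}\succeq I/2$. The function $\nu\mapsto\nu\{d(\nu)+s\}$ is increasing. If $\mu>\mu_0$ we may therefore replace $\mu$ by $\mu_0$, losing at most a factor 2 in $\gamma(\mu)$. So assume $\mu\le\mu_0$. For small $\kappa_0$, Lemma \ref{le4} applies. We work on its event, and the rest of the argument is deterministic.

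\smallskip\emph{Step 1: one round.} Consider a round $r$, write $\nu=\mu_r$, and suppose that
\begin{equation}\label{inv}
\nu\text{ is admissible}\qquad\text{and}\qquad\|\theta^{(r)}-\theta\|^2\le\nu .
\end{equation}
Dropping the subscript $r$, we show that
\begin{align}
c\{d(\nu)+1\}&\le\tr(I-\hat\Omega)+1\le C\{d(\nu)+1\},\label{r1}\\
\|g(\hat\Omega)\|&\le C\sqrt\nu\,\delta_\nu,\label{r2}\\
s_{\min}(\hat J)&\ge c\gamma(\mu)-C\delta_\mu-C(s/m)^{1/4}\qquad\text{if }\nu\ge\mu.\label{r3}
\end{align}

Let $F=m^{-1/2}(\ve_1,\ldots,\ve_m)$, and let $\hat F=F+\Delta$ be the corresponding matrix of residuals. Then $\bar\Sigma=FF^T$ and $\hat\Sigma=\hat F\hat F^T$. By (\ref{block}), (\ref{inv}) and Lemma \ref{le4}(a),
\[
\|\Delta\|_F^2=\av{\|V_t(\theta-\theta^{(r)})\|^2}_1\le C\nu .
\]
Now $\hat\Sigma\preceq2\bar\Sigma+2\Delta\Delta^T$, and the same holds with $\hat\Sigma$ and $\bar\Sigma$ exchanged. With Lemma \ref{le4}(c) this gives
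\begin{equation}\label{loew}
c(\Sigma+\nu I)\preceq\hat\Sigma+\nu I\preceq C(\Sigma+\nu I).
\end{equation}
Hence $\tr(I-\hat\Omega)=\|(\hat\Sigma+\nu I)^{-1/2}\hat F\|_F^2$ is within constant factors of $\|(\Sigma+\nu I)^{-1/2}\hat F\|_F^2$. We have $\|(\Sigma+\nu I)^{-1/2}\Delta\|_F\le C$, and $\|(\Sigma+\nu I)^{-1/2}F\|_F^2$ lies between $d(\nu)/2$ and $3d(\nu)/2$ by Lemma \ref{le4}(c). This proves (\ref{r1}).

Put $M=\bar\Omega_\nu-\hat\Omega$. Since $\hat\Sigma-\bar\Sigma=\hat F\Delta^T+\Delta F^T$, the resolvent identity gives
\[
M(\bar\Sigma+\nu I)^{1/2}=\hat\Omega(\hat F\Delta^T+\Delta F^T)(\bar\Sigma+\nu I)^{-1/2}.
\]
Here $\|\hat\Omega\hat F\|\le\sqrt\nu$, $\|(\bar\Sigma+\nu I)^{-1/2}\|\le\nu^{-1/2}$, $\|\hat\Omega\|\le1$ and $\|F^T(\bar\Sigma+\nu I)^{-1/2}\|\le1$. So the right side has Frobenius norm at most $2\|\Delta\|_F$. By Lemma \ref{le4}(c),
\begin{equation}\label{pert}
\|M(\Sigma+\nu I)^{1/2}\|_F\le C\sqrt\nu,\qquad\text{and hence}\qquad\|M\|_F\le C .
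\end{equation}
The $i$-th block of $g(M)$ is $B_i^TM^Te_i$. By Lemma \ref{le4}(d) and (\ref{pert}),
\[
\|g(M)\|\le\max_i\|(\Sigma+\nu I)^{-1/2}B_i\|\;\|M(\Sigma+\nu I)^{1/2}\|_F\le C\sqrt\nu\,\delta_\nu .
\]
Together with Lemma \ref{le4}(e) this proves (\ref{r2}). No independence between $M$ and the data was used, which is why the same observations can serve in every round.

For (\ref{r3}) write
\[
\hat J=\av{Z_t^T\hat\Omega Z_t}_2+\av{(\hat Z_t-Z_t)^T\hat\Omega Z_t}_2+H(\bar\Omega_\nu)-H(M).
\]
If $\nu\ge\mu$, then (\ref{loew}) gives $\hat\Omega\succeq c\Omega_\nu\succeq c\Omega_\mu$. By Lemma \ref{le4}(b), the first term then has smallest eigenvalue at least $c\gamma(\mu)-C\delta_\mu$. The second term has norm at most $C(s/m)^{1/4}$, by the Cauchy-Schwarz inequality, (\ref{block}) and Lemma \ref{le4}(a). The third has norm at most $C\delta_\nu\le C\delta_\mu$ by Lemma \ref{le4}(e). The $(i,j)$ block of $H(M)$ is $M_{ij}\av{\hat z_{it}(v_{jt}-z_{jt})^T}_2$. So $\|H(M)\|_F\le C\sqrt{s/m}$ by Lemma \ref{le4}(a) and (\ref{pert}). This proves (\ref{r3}).

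\smallskip\emph{Step 2: induction.} Property (\ref{inv}) holds at $r=0$, since $\|\theta\|^2\le\mu_0$ and $d(\mu_0)\le1\le s\le c_0m$. Suppose that it holds in round $r$ and that the round is accepted. Then $\theta^{(r+1)}-\theta=\hat J_r^{-1}g(\hat\Omega_r)$, so (\ref{check}) and (\ref{r2}) give
\begin{equation}\label{step}
\|\theta^{(r+1)}-\theta\|^2\le\frac{C\mu_r\{d(\mu_r)+s\}}{\kappa^2n}.
\end{equation}
By (\ref{check}), (\ref{r1}) and $1\le s\le\kappa^4n$, we have $d(\mu_r)+s\le C\kappa^3n$. For small $\kappa_0$ the right side of (\ref{step}) is thus at most $C\kappa\mu_r\le\mu_{r+1}$. Also $d(\mu_{r+1})\le2d(\mu_r)\le c_0m$. So (\ref{inv}) holds in every round that is reached.

Every round that is reached and has $\mu_r\ge\mu$ is accepted. Indeed, (\ref{r1}) gives
\[
\tr(I-\hat\Omega_r)\le C\{d(\mu)+1\}\le C\kappa^4n\le\kappa^3n .
\]
Moreover (\ref{r3}) gives $s_{\min}(\hat J_r)\ge c\gamma(\mu)-C\kappa$, which is at least $\kappa$ if the constant in the condition on $\gamma(\mu)$ is large enough. In particular round 0 is accepted.

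If all rounds are accepted, then $\hat\theta=\theta$ by (\ref{inv}). Otherwise the last accepted round $r$ has $\mu_{r+1}<\mu$. Then
\[
\mu_r\{d(\mu_r)+s\}\le2\mu\{d(2\mu)+s\}\le2\mu\{d(\mu)+s\},
\]
and the bound follows from (\ref{step}). The assertion on early termination follows from (\ref{inv}). \qqed

\noindent{\bf Proof of Theorem \ref{th2}.}
The last assertion follows from $\Pi_\mu\preceq\Sigma/\mu$. By Lemma \ref{le1} we can choose $h_0\le1$ so that C1 and C3 hold with $2K$ on the whole cube. Let $\theta$ be uniform on the cube, and write $\E_\theta$ for expectation over $\theta$.

Let $\mathcal H$ be the Hilbert space of square summable sequences $\xi=(\xi_0,\xi_1,\ldots)$ with $\xi_l\in\R^p$. Identify the random variable $\sum_lb_l^T\ve_{t-1-l}$ with $(\Sigma^{1/2}b_l)_{l\ge0}\in\mathcal H$; this is an isometry for the $L^2$ norm. The map $a\mapsto a^Tz_{it}$ becomes an operator $G_i(\theta):\R^3\to\mathcal H$ with singular values in $[c,C]$. Its range is
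\begin{equation}\label{range}
\mathcal R_i(\theta)=\Big\{\big(\Sigma^{1/2}S^{-T}(A^T)^lx\big)_{l\ge0}:\ x\in{\rm span}(A^Tw_i,e_i,w_i)\Big\}.
\end{equation}
Let $\Lambda_i(\theta)=G_i(G_i^*G_i)^{-1}G_i^*$ be the projection on this range. By Lemma \ref{le1}, for $\theta$ and $\theta'$ in the cube,
\begin{equation}\label{local}
\|\Lambda_i(\theta)-\Lambda_i(\theta')\|\le C\max_je^{-\alpha\dist(i,j)}\|\theta_j-\theta_j'\|,
\qquad
\|\xi_l\|\le C\rho^l\|\xi\|\ \text{ for }\xi\in\mathcal R_i(\theta).
\end{equation}

\emph{Step 1: no fixed vector stays close to $\mathcal R_i(\theta)$.} We claim that there is $\epsilon_0=\epsilon_0(K,h)>0$ such that, for every $i$ and every unit vector $\xi\in\mathcal H$, some $\theta^*$ in the cube satisfies
\begin{equation}\label{far}
\|\xi-\Lambda_i(\theta^*)\xi\|\ge\epsilon_0 .
\end{equation}

For $0\le u\le h/K$, obtain $\theta(u)$ from $\theta^0$ by replacing $\lambda_{1j}$ with $\lambda_{1j}+u$ and $\lambda_{2j}$ with $\lambda_{2j}-u\lambda_{0j}$, for all $j$. This path lies in the cube. It leaves $S$ unchanged and replaces $A$ by $A+uI$. It therefore leaves ${\rm span}(A^Tw_i,e_i,w_i)$ unchanged too. Define $(L\xi)_0=0$ and $(L\xi)_l=l\,\xi_{l-1}$, so that
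\[
(e^{uL}\xi)_l=\sum_{j=0}^l\binom lj u^j\xi_{l-j}.
\]
Applying the binomial theorem in (\ref{range}) gives
\begin{equation}\label{shift}
\mathcal R_i(\theta(u))=e^{uL}\mathcal R_i(\theta^0).
\end{equation}

Suppose that $\xi$ is within $\epsilon\le1/4$ of $\mathcal R_i(\theta(u))$ for all $u\in[0,h/K]$. By (\ref{local}) there is $\ell=\ell(K)$ such that, for every unit vector in $\mathcal R_i(\theta^0)$, the part with $l\ge\ell$ has norm at most $1/4$. The same part of $\xi$ has norm at most $1/2$, so
\begin{equation}\label{head}
\sum_{l<\ell}\|\xi_l\|^2\ge3/4 .
\end{equation}
For the rest of this step, truncate all sequences to $0\le l\le\ell+2$. The operator $L$ is then nilpotent, and (\ref{shift}) remains valid. Let $Q$ project on the orthogonal complement of the truncated space $\mathcal R_i(\theta^0)$. By (\ref{shift}), $\|Qe^{-uL}\xi\|\le C\epsilon$ on $[0,h/K]$. The map $u\mapsto Qe^{-uL}\xi$ is a polynomial of degree at most $\ell+2$. Interpolation bounds its coefficients, and gives $\|QL^j\xi\|\le C(K,h)\epsilon$ for $j=0,\ldots,3$.

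The truncated space $\mathcal R_i(\theta^0)$ has dimension at most 3. So there is a unit vector $b\in\R^4$ such that $b(L)\xi=\sum_{j=0}^3b_jL^j\xi$ is orthogonal to it. Consequently
\[
\|b(L)\xi\|=\|Qb(L)\xi\|\le2C(K,h)\epsilon .
\]
On the other hand, $b(L)$ is an invertible operator times $L^j$ for some $j\le3$. Thus $b(L)\xi=0$ would force $\xi_l=0$ for all $l<\ell$, contrary to (\ref{head}). The norm $\|b(L)\xi\|$ is a continuous function of $b$ and of the Gram matrix of $\xi_0,\ldots,\xi_{\ell+2}$. Under (\ref{head}) and $\|\xi\|\le1$, these range over a compact set that depends only on $\ell$. Hence $\|b(L)\xi\|\ge c$. This bounds $\epsilon$ from below and proves (\ref{far}).

\smallskip\emph{Step 2: the mean projection.} By (\ref{local}), inequality (\ref{far}) holds with $\epsilon_0/2$ at every $\theta$ in the cube such that $\|\theta_j-\theta_j^*\|\le c\epsilon_0$ for all $j$ within a certain distance of $i$. That distance depends only on $(K,h)$. Since the degrees are at most $2K$, the number of such $j$ is bounded in terms of $(K,h)$. So this event has probability bounded below in terms of $(K,h)$. Hence $\E_\theta\|\xi-\Lambda_i\xi\|^2\ge c_1$ for every unit $\xi$, with $c_1=c_1(K,h)\in(0,1)$. Equivalently,
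\begin{equation}\label{mean}
\E_\theta\Lambda_i\preceq(1-c_1)I\qquad\text{for all }i.
\end{equation}

\emph{Step 3: concentration.} Let $\phi_i=\Pi_\mu^{1/2}e_i$. Then $\sum_i\phi_i\phi_i^T=\Pi_\mu\preceq I$, and $\|\phi_i\|^2\le\omega:=c_*/\log p$. Define
\[
\mathcal T=\sum_i\phi_i\phi_i^T\otimes\Lambda_i(\theta)\qquad\text{on }\R^p\otimes\mathcal H .
\]
For self-adjoint $M_i$ we have $\|\sum_i\phi_i\phi_i^T\otimes M_i\|\le\max_i\|M_i\|$.

Obtain $\tilde\Lambda_i$ from $\Lambda_i(\theta)$ by resetting $\theta_j$ to $\theta_j^0$ whenever $\dist(i,j)>R$, and then compressing to the lags $l<R$. By (\ref{local}), $\|\tilde\Lambda_i-\Lambda_i\|\le c_1/8$ for some integer $R=R(K,h)$. With (\ref{mean}) this gives
\[
\|\mathcal T\|\le1-\tfrac34c_1+\Big\|\sum_iX_i\Big\|,\qquad
X_i=\phi_i\phi_i^T\otimes(\tilde\Lambda_i-\E_\theta\tilde\Lambda_i).
\]
Colour the locations with $\chi=\chi(K,h)$ colours so that locations of the same colour are more than $2R$ apart. Within one colour, the $X_i$ are independent centred symmetric matrices of dimension $p^2R$. They satisfy $\|X_i\|\le\omega$ and $\sum_iX_i^2\preceq\omega I$. Under these conditions the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) states that their sum has norm at least $x$ with probability at most
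\[
2p^2R\exp\{-x^2/(2\omega+2\omega x/3)\}.
\]
Take $x=c_1/(4\chi)$ and $c_*$ small. Then $\|\mathcal T\|\le1-c_1/2$ with probability at least $1-1/p$.

\smallskip\emph{Step 4: conclusion.} Let $\Lambda=\sum_ie_ie_i^T\otimes\Lambda_i$. This is a projection, and $\mathcal T=(\Pi_\mu^{1/2}\otimes I)\Lambda(\Pi_\mu^{1/2}\otimes I)$. For $a\in\R^{3p}$, the random vector $Z_ta$ corresponds to $\sum_ie_i\otimes G_ia_i$, which lies in the range of $\Lambda$. Therefore $\E\|\Pi_\mu^{1/2}Z_ta\|^2\le\|\mathcal T\|\,\E\|Z_ta\|^2$. On the event of Step 3,
\[
\E\|\Omega_\mu^{1/2}Z_ta\|^2\ge\frac{c_1}2\,\E\|Z_ta\|^2\ge\frac{c_1}{4K}\|a\|^2 .
\]
It remains to take $c_*\le c_1/(4K)$. \qqed

\noindent{\bf Proof of Corollary \ref{co1}.}
Take $\mu=T_k/k$ if (\ref{lev}) holds at this value, and $\mu=T_k/k+(K/c_*)\log p$ otherwise. Theorem \ref{th2} gives $\gamma(\mu)\ge c_*$ outside the exceptional set, and $d(\mu)\le2k$ by (\ref{dk}). Apply Theorem \ref{th1} with $s=k$, taking $c=\kappa^4/2$. \qqed

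\noindent{\bf Proof of Theorem \ref{th3}.}
We first check the tail sums. If $\lfloor j/2\rfloor\le k$, then
\[
T_j(\Sigma+\Psi)\le T_j(\Sigma)+\tr\Psi\le2T_{\lfloor j/2\rfloor}(\Sigma).
\]
Otherwise either $j>p$ and there is nothing to prove, or $k=2n$ and $T_j(\Sigma+\Psi)\le T_{j-2n}(\Sigma)\le T_{\lfloor j/2\rfloor}(\Sigma)$.

Put $\tau=T_k/p\le K$. We may assume that $\tau>0$. We use the following fact (Davidson and Szarek, 2001, Theorem II.13). For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the events $s_{\min}<\sqrt a-\sqrt b-x$ and $s_{\max}>\sqrt a+\sqrt b+x$ has probability at most $e^{-x^2/2}$.

\smallskip\emph{The prior.} Let $h=(\tau/n)^{1/2}$ and $\lambda_{1i}=\lambda_{1i}^0+h\zeta_i$, where the $\zeta_i$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Keep the other coefficients as in $\theta^0$. For large $n$, C1 holds with $2K$ on the support of this prior, by Lemma \ref{le1}. Let $B$ be a $p\times2n$ standard Gaussian matrix, and let
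\[
\ve_t=\ve_t^0+\{\tau/(4n)\}^{1/2}Bf_t,\qquad\ve_t^0\sim N(0,\Sigma),\quad f_t\sim N(0,I_{2n}),
\]
with all these variables independent. Given $(\theta,B)$, this is a stationary Gaussian model with $\Psi=\tau BB^T/(4n)$.

With probability at least $1-(p+1)e^{-cn}$, all rows of $B$ have squared norm at most $4n$ and $\|B\|\le\sqrt p+2\sqrt{2n}$. Then $\Psi_{ii}\le\tau$ and $\|\Psi\|\le T_k\{1/(2n)+4/p\}\le3T_k/k$, so the model belongs to $\mathcal N$.

\smallskip\emph{The conditional law.} Let $\mathcal G$ be generated by all the $\ve_t^0$ and $f_t$. It is independent of $(\theta,B)$, and we allow the estimator to use it. Given $\mathcal G$ and $\theta$, the stacked data are
\[
Y=(y_0^T,\ldots,y_n^T)^T=a(\theta)+M(\theta)\,{\rm vec}(B),
\]
where $a$ and $M$ are smooth in $\theta$. So $Y$ is conditionally Gaussian with covariance $\Gamma=MM^T$.

Let $\ell=\lfloor n/2\rfloor$, and let $\mathcal E\in\mathcal G$ be the event
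\[
s_{\min}(f_{-\ell},\ldots,f_n)\ge\sqrt n/10\qquad\text{and}\qquad\sum_{j>\ell}\rho^j\|f_{-j}\|\le1 .
\]
The fact quoted above and Markov's inequality give $P(\mathcal E)\ge1/2$ for large $n$. We claim that
\begin{equation}\label{floor}
\Gamma\succeq c\tau I\qquad\text{on }\mathcal E .
\end{equation}
For $x=(x_0^T,\ldots,x_n^T)^T$ we have $x^TY=\sum_{j\le n}b_j^T\ve_j$, where
\[
b_j=S^{-T}\sum_{t=\max(j,0)}^n(A^T)^{t-j}x_t .
\]
With $b_{n+1}=0$, we have $x_j=S^Tb_j-A^TS^Tb_{j+1}$ for $0\le j\le n$. Thus $\|x\|^2\le C\sum_{j=0}^n\|b_j\|^2$. Also $b_{-j}=S^{-T}(A^T)^jS^Tb_0$ has norm at most $C\rho^j\|b_0\|$ for $j\ge0$. On $\mathcal E$, for large $n$,
\[
\Big\|\sum_{j\le n}b_jf_j^T\Big\|_F\ge\frac{\sqrt n}{10}\Big(\sum_{j=-\ell}^n\|b_j\|^2\Big)^{1/2}-C\|b_0\|\ge c\sqrt n\,\|x\| .
\]
Since $x^T\Gamma x$ is $\tau/(4n)$ times the square of the left side, (\ref{floor}) follows.

\smallskip\emph{The information bound.} Let a dot denote differentiation in $\lambda_{1i}$. On $\mathcal E$, the conditional Fisher information for $\lambda_{1i}$ is
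\[
\mathcal I_i=\|\Gamma^{-1/2}\dot a\|^2+\tfrac12\|\Gamma^{-1/2}\dot\Gamma\,\Gamma^{-1/2}\|_F^2
\le\|\Gamma^{-1/2}\dot a\|^2+2\|\Gamma^{-1/2}\dot M\|_F^2
\le\frac C\tau\,\E(\|\dot Y\|^2\mid\mathcal G,\theta).
\]
Here we used $\|\Gamma^{-1/2}M\|=1$ and (\ref{floor}). Differentiating (\ref{model}) gives $\dot y_t=\sum_{l\ge0}A^lS^{-1}e_i\,y_{i,t-1-l}$. Since $\|A^lS^{-1}e_i\|\le C\rho^l$ and $\E y_{it}^2\le C$, we obtain $\E\|\dot Y\|^2\le Cn$. Hence $\E(\mathcal I_i\mid\mathcal E)\le Cn/\tau$.

The van Trees inequality (Gill and Levit, 1995) applies to a smooth one-parameter family and a smooth prior density that vanishes at the ends of its support. It states that the Bayes quadratic risk is at least $(\E\mathcal I+\mathcal I_{\rm prior})^{-1}$. Here $\mathcal I_{\rm prior}=\pi^2/h^2=\pi^2n/\tau$. Apply it on $\mathcal E$, conditionally on $\mathcal G$ and the other $\zeta_j$, and then use Jensen's inequality. This gives $\E(\tilde\lambda_{1i}-\lambda_{1i})^2\ge c_2h^2$ for every $i$ and every estimator, with $c_2=c_2(K)>0$.

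Projecting $\tilde\lambda_{1i}$ on the support of its prior can only reduce the loss. After this projection, $\mathcal L=\sum_i(\tilde\lambda_{1i}-\lambda_{1i})^2$ satisfies $\mathcal L\le4ph^2$ and $\E\mathcal L\ge c_2ph^2$. Therefore $P(\mathcal L\ge c_2ph^2/2)\ge c_2/8$, and $ph^2=T_k/n$. For $n\ge C\log p$, the prior probability of falling outside $\mathcal N$ is at most $c_2/16$. The theorem follows. \qqed

\noindent{\bf Proof of Corollary \ref{co2}.}
For (i), take $k=\lfloor\min(\kappa^4n/2,p)\rfloor$. Then $k\ge\log p$ and $cN\le k\le N$. Apply Theorem \ref{th1} and (\ref{dk}) with $s=k$ and $\mu=T_k/k+pN^{-1-2\beta}$.

For (ii), apply Theorem \ref{th3} at the model of Scenario 1, with $k$ as in that theorem. There $\sigma_j\asymp pj^{-1-2\beta}$, so $T_k\asymp pN^{-2\beta}$. It suffices to show that $\mathcal N\subset\mathcal P_\beta$ for large $K$. Conditions C1 and C2 and the bound on the tail sums follow from Lemma \ref{le1} and Theorem \ref{th3}.

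Let $\mu=pN^{-1-2\beta}\ge p^{-2\beta}$. Since $\|\Psi\|\le3T_k/k\le C(\beta)\mu$, replacing $\Sigma$ by $\Sigma+\Psi$ reduces $\Omega_\mu$ by at most a constant factor. For fixed $M\succeq0$, it can only increase $\E(Z_t^TMZ_t)$. Moving $\theta$ by $O(n^{-1/2})$ in the maximum norm changes $\gamma(\mu)^{1/2}$ by $O(n^{-1/2})$, by Lemma \ref{le1}. So (\ref{ring}) gives $\gamma(\mu)\ge c(\beta)$ throughout $\mathcal N$. \qqed

In the first lemma, $\dist$ is the distance in the graph that joins $i$ and $j$ when $w_{ij}\ne0$ or $w_{ji}\ne0$. It is infinite between different components.

\begin{lemma}\label{le1}
Let C1 hold at $\theta$. There are $\eta,\alpha>0$, depending only on $K$, with the following properties.
\begin{itemize}
\item[(a)] C1 holds with $2K$ on the cube of radius $\eta$ around $\theta$. On this cube, $\|A^l\|$ and the row and column sums of $|A^l|$ are at most $2K\rho^l$.
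\item[(b)] Let $z_{it}'$ and $z_{it}''$ correspond to two points $\theta'$ and $\theta''$ of this cube and to the same errors, satisfying C2. Then
\[
(\E\|z_{it}'-z_{it}''\|^2)^{1/2}\le C\max_je^{-\alpha\dist(i,j)}\|\theta_j'-\theta_j''\| .
\]
In particular, the values of $\gamma(\mu)^{1/2}$ at the two points differ by at most $C\|\theta'-\theta''\|_\infty$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.}
Perturb $\theta$ by at most $\eta$ in the maximum norm, or perturb $W$ by a matrix with absolute row and column sums at most $\eta$. For small $\eta$, a Neumann series shows that $S^{-1}$ and $A$ change by matrices with absolute row and column sums at most $C\eta$. Let $\Delta$ be the change in $A$ and let $M=\sum_l|A^l|$. Expanding the powers gives, entrywise,
\[
\sum_{l\ge0}|(A+\Delta)^l|\le\sum_{r\ge0}M(|\Delta|M)^r .
\]
So the bounds in C1 at most double when $\eta$ is small.

At any point of the cube and for a row vector $x$, put $\psi(x)=\sum_l\|xA^l\|_1$. Then $\|x\|_1\le\psi(x)\le2K\|x\|_1$, and so $\psi(xA)=\psi(x)-\|x\|_1\le\rho\,\psi(x)$. This bounds the row sums of $|A^l|$. The column sums are treated in the same way, and together they bound the operator norm. This proves (a).

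For (b), let $A$ and $S$ refer to $\theta'$. Subtracting the two models gives
\[
y_t''-y_t'=\sum_{l\ge0}A^lS^{-1}V_{t-l}''(\theta''-\theta').
\]
The matrices $A^lS^{-1}$ do not link different components of the graph, so we may restrict attention to the component of $i$. Following Combes and Thomas (1973), let $D$ be diagonal with entries $e^{\alpha\dist(i,j)}$. Then $|D^{-1}WD-W|\le(e^\alpha-1)|W|$. Replacing $W$ by $D^{-1}WD$ turns $A^lS^{-1}$ into $D^{-1}A^lS^{-1}D$. For small $\alpha$, the first paragraph therefore gives
\[
\sum_{l\ge0}\sum_j|(A^lS^{-1})_{ij}|\,e^{\alpha\dist(i,j)}\le C .
\]
Minkowski's inequality gives $\E\|v_{jt}''\|^2\le C$, and then the stated bound for $y_{it}'-y_{it}''$. The bound extends to $v_{it}'-v_{it}''$, and to $z_{it}'-z_{it}''$ by conditional expectation. The last assertion follows from (\ref{block}). \qqed

The next lemma is a moment version of the Gaussian smoothing argument of Catoni and Giulini (2017) and Zhivotovskiy (2024).

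\begin{lemma}\label{le2}
Let $X$ be a random matrix, let $\Gamma$ and $\Gamma'$ be random positive semidefinite matrices, and let $q\ge1$ and $x>0$. Suppose that for all nonrandom $a$ and $b$,
\[
\E\big\{|a^TXb|^{2q}\,1(a^T\Gamma a\le6,\ b^T\Gamma'b\le6)\big\}\le x^{2q}.
\]
Let $\mathcal E$ be the event that both $\Gamma$ and $\Gamma'$ have norm at most 1 and trace at most $q$. Then $P(\|X\|>30x,\ \mathcal E)\le e^{-2q}$.
\end{lemma}

\noindent{\bf Proof.}
Fix an outcome in $\mathcal E$ and unit vectors $a_0$ and $b_0$. Draw $a$ from $N(a_0,I/q)$ conditioned on $(a-a_0)^T\Gamma(a-a_0)\le2$. The conditioning event has probability at least $1/2$ and is symmetric about $a_0$. So $a$ has mean $a_0$, and $a^T\Gamma a\le(1+\sqrt2)^2\le6$. Draw $b$ independently in the same way from $b_0$ and $\Gamma'$.

The likelihood ratio of $N(a_0,I/q)$ to $N(0,I/q)$ has second moment $e^q$. Let $\E_0$ integrate over independent $a,b\sim N(0,I/q)$. The inequalities of Jensen and Cauchy-Schwarz give
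\[
|a_0^TXb_0|^q\le4e^q\big[\E_0\{|a^TXb|^{2q}1(a^T\Gamma a\le6,\ b^T\Gamma'b\le6)\}\big]^{1/2}.
\]
The right side does not involve $a_0$ or $b_0$. By Fubini's theorem, $\E(\|X\|^{2q}1_{\mathcal E})\le16e^{2q}x^{2q}$. Now apply Markov's inequality and $4e^2<30$. \qqed

\begin{lemma}\label{le3}
Let C2 hold and let $q\ge1$.
\begin{itemize}
\item[(a)] If $b_t$ is $\mathcal F_{t-1}$-measurable and $u>0$ is $\mathcal F_m$-measurable, then
\[
\E\big\{|\av{b_t^T\ve_t}_2|^{2q}\,1(\av{b_t^T\Sigma b_t}_2\le u)\mid\mathcal F_m\big\}\le(Cuq/m)^q .
\]
\item[(b)] For a vector process $\xi_t=\sum_{l\ge0}F_l\ve_{t-l}$ with nonrandom $F_l$, put $[\xi]=\sum_l\|F_l\Sigma^{1/2}\|_F$. For two such processes and either half of the sample, the $L^{2q}$ norm of $\av{\xi_t^T\xi_t'}-\E(\xi_t^T\xi_t')$ is at most $C[\xi][\xi'](\sqrt{q/m}+q/m)$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.}
For real $x$, the products over $t$ of $\exp(xb_t^T\ve_t-Kx^2b_t^T\Sigma b_t)$ form a supermartingale. Hence the event $\{|\av{b_t^T\ve_t}_2|>z,\ \av{b_t^T\Sigma b_t}_2\le u\}$ has conditional probability at most $2\exp\{-mz^2/(4Ku)\}$. Integration gives (a).

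For (b), fix $l$ and $l'$. By C2 and the triangle inequality over coordinates, $\|F\ve_t\|^2$ has sub-exponential norm at most $C\|F\Sigma^{1/2}\|_F^2$. So $(F_l\ve_{t-l})^T(F_{l'}'\ve_{t-l'})$ has sub-exponential norm at most $C\|F_l\Sigma^{1/2}\|_F\|F_{l'}'\Sigma^{1/2}\|_F$. These variables are independent over $t$ if $l=l'$. Otherwise they split into two families of independent variables, according to the parity of $\lfloor t/|l-l'|\rfloor$. Apply Bernstein's inequality to each family, and sum over $(l,l')$ by Minkowski's inequality. \qqed

\begin{lemma}\label{le4}
Let C1 and C2 hold. There is $c_0=c_0(K)\in(0,1)$ with the following property. Let $\log p\le s\le c_0m$, and let $\mu\ge0$ satisfy $d(\mu)\le c_0m$. With probability at least $1-Ce^{-s}$, the following hold simultaneously for all $i,j$ and all $\nu>0$ with $d(\nu)\le c_0m$.
\begin{itemize}
\item[(a)] The averages of $\|v_{it}\|^2$, $\|z_{it}\|^2$ and $\|\hat z_{it}\|^2$ over either half are at most $C$. Both $\av{\|\hat z_{it}-z_{it}\|^2}_2$ and $\|\av{\hat z_{it}(v_{jt}-z_{jt})^T}_2\|_F$ are at most $C\sqrt{s/m}$.
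\item[(b)] $\lambda_{\min}(\av{Z_t^T\Omega_\mu Z_t}_2)\ge\gamma(\mu)-C\delta_\mu$.
\item[(c)] $\frac12(\Sigma+\nu I)\preceq\bar\Sigma+\nu I\preceq\frac32(\Sigma+\nu I)$ and $\frac12d(\nu)\le\tr\{\bar\Sigma(\Sigma+\nu I)^{-1}\}\le\frac32d(\nu)$.
\item[(d)] $\|(\Sigma+\nu I)^{-1/2}B_i\|\le C\delta_\nu$.
\item[(e)] $\|g(\bar\Omega_\nu)\|\le C\sqrt\nu\,\delta_\nu$ and $\|H(\bar\Omega_\nu)\|\le C\delta_\nu$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.}
(a) By C1 and $\Sigma_{ii}\le K$, each coordinate $\xi_t$ of $(y_t,y_{t-1})$ has $[\xi]\le C$. Apply Lemma \ref{le3}(b) with $q=2s$, Markov's inequality and a union bound. With probability at least $1-Ce^{-s}$, all second sample moments of $(y_t,y_{t-1})$ on both halves are within $C\sqrt{s/m}$ of their means. The same then holds uniformly for linear combinations with bounded $L_1$ norm.

The components of $v_{it}$, $z_{it}$ and $\hat z_{it}$ are such combinations, and $v_{jt}-z_{jt}$ is uncorrelated with $y_{t-1}$. This proves the first and last assertions. For the middle one, note that $\pi_i=A^Tw_i$ satisfies $\|\pi_i\|_1\le K^2$. The criterion defining $\hat\pi_i$ has mean equal to a constant plus $(\pi-\pi_i)^T\Sigma_0(\pi-\pi_i)$, where $\Sigma_0={\rm Var}(y_t)$. Hence $(\hat\pi_i-\pi_i)^T\Sigma_0(\hat\pi_i-\pi_i)\le C\sqrt{s/m}$, and the same bound holds for the average over the second half.

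\smallskip(b) The block diagonal matrix $\av{Z_t^TZ_t}_2-\E(Z_t^TZ_t)$ has norm at most $C\sqrt{s/m}$ on the event used for (a). It remains to bound $X=\av{Z_t^T\Pi_\mu Z_t}_2-\E(Z_t^T\Pi_\mu Z_t)$.

Write $Z_t=\sum_{l\ge1}Z_t^{(l)}$, where $Z_t^{(l)}$ is linear in $\ve_{t-l}$. Put $\Gamma_l=\E(Z_t^{(l)T}\Pi_\mu Z_t^{(l)})$ and $\Gamma=\sum_l\rho^{-l}\Gamma_l$. By Lemma \ref{le1}(a) and (\ref{block}), $\|\Gamma_l\|\le C\rho^{2l}$ and $\tr\Gamma_l\le C\rho^{2l}d(\mu)$. Thus $\|\Gamma\|\le C$ and $\tr\Gamma\le Cd(\mu)$. The process $\xi_t=\Pi_\mu^{1/2}Z_ta$ has
\[
[\xi]=\sum_l(a^T\Gamma_la)^{1/2}\le C(a^T\Gamma a)^{1/2}.
\]
Apply Lemmas \ref{le2} and \ref{le3}(b), with $\Gamma/C$ for both matrices and $q=d(\mu)+s$. This gives $\|X\|\le C\delta_\mu$ with probability at least $1-e^{-2s}$.

\smallskip(c) Let $\nu_0\ge0$ be the infimum of the admissible values, so that $d(\nu_0)\le c_0m$. Let $M$ be the Moore-Penrose inverse of $(\Sigma+\nu_0I)^{1/2}$. Apply Lemmas \ref{le2} and \ref{le3}(b) to $X=M(\bar\Sigma-\Sigma)M$, with $\Gamma=\Gamma'=\Pi_{\nu_0}$ and $q=c_0m$. For small $c_0$ this gives $\|X\|\le C\sqrt{c_0}\le1/2$. Since $\ve_t$ lies in the range of $\Sigma$ almost surely, we get $\pm(\bar\Sigma-\Sigma)\preceq\frac12(\Sigma+\nu_0I)$. This proves the first assertion.

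Let $u_1,\ldots,u_p$ be orthonormal eigenvectors of $\Sigma$. Lemma \ref{le3}(b) and a union bound give $|u_j^T\bar\Sigma u_j-\sigma_j|\le\sigma_j/2$ for all $j$. This proves the second assertion.

\smallskip(d) We first record a consequence of Lemmas \ref{le2} and \ref{le3}(a). Let $N_t$ be $\mathcal F_{t-1}$-measurable matrices, let $\Gamma=\av{N_t\Sigma N_t^T}_2$, and let $u,T\ge0$ be $\mathcal F_m$-measurable. Outside an event of probability $e^{-4s}$,
\begin{equation}\label{mart}
\|\Gamma\|\le u\ \text{ and }\ \tr\Gamma\le T\qquad\text{imply}\qquad\|\av{N_t\ve_t}_2\|^2\le C(T+us)/m .
\end{equation}
For $u>0$, apply Lemma \ref{le2} conditionally on $\mathcal F_m$, with the matrices $\Gamma/u$ and $1$ and with $q=T/u+2s$. The case $u=0$ is trivial.

For $0\le j\le p$, let $P_j$ project on $u_1,\ldots,u_j$, and put $\sigma_{p+1}=0$. Let $\Sigma^{+}$ be the Moore-Penrose inverse. Apply (\ref{mart}) with $N_t$ equal to a component of $\hat z_{it}$ times $(\Sigma^+)^{1/2}P_j$ or times $I-P_j$. By (a) and a union bound over $O(p^2)$ choices,
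\[
\|(\Sigma^+)^{1/2}P_jB_i\|_F^2\le C(j+s)/m,\qquad\|(I-P_j)B_i\|_F^2\le C(T_j+\sigma_{j+1}s)/m
\]
for all $i$ and $j$. Given $\nu$, let $j$ be the number of eigenvalues above $\nu$. Then
\[
(\Sigma+\nu I)^{-1}\preceq P_j\Sigma^+P_j+\nu^{-1}(I-P_j),\qquad\sigma_{j+1}\le\nu,\qquad j+T_j/\nu\le2d(\nu).
\]
This proves (d).

\smallskip(e) Let $\bar\sigma_1\ge\cdots\ge\bar\sigma_p$ be the eigenvalues of $\bar\Sigma$, and put $\bar\sigma_{p+1}=0$. Let $\bar P_j$ project on its first $j$ eigenvectors; these projections are $\mathcal F_m$-measurable. Set $\omega_0=0$, $\omega_j=\nu/(\bar\sigma_j+\nu)$ for $1\le j\le p+1$, and $\varpi_j=\omega_{j+1}-\omega_j$. Then
\begin{equation}\label{mix}
\bar\Omega_\nu=\sum_{j=0}^p\varpi_j(I-\bar P_j),\qquad\varpi_j\ge0,\qquad\sum_{j=0}^p\varpi_j=1 .
\end{equation}
So it suffices to bound $g$ and $H$ at $p+1$ matrices that do not depend on $\nu$.

Put $\Xi_j=(I-\bar P_j)\Sigma(I-\bar P_j)$. Apply (\ref{mart}) with $N_t=\hat Z_t^T(I-\bar P_j)$. By (\ref{block}), (a) and a union bound,
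\[
\|g(I-\bar P_j)\|^2\le C(\tr\Xi_j+s\|\Xi_j\|)/m\qquad\text{for all }j .
\]
By (c), $\sum_j\varpi_j\tr\Xi_j=\tr(\bar\Omega_\nu\Sigma)\le2\nu d(\nu)$ and $\|\Xi_j\|\le2(\bar\sigma_{j+1}+\nu)=2\nu/\omega_{j+1}$. Moreover
\[
\sum_j\varpi_j\,\omega_{j+1}^{-1/2}\le\int_0^1x^{-1/2}dx=2 .
\]
The bound on $g(\bar\Omega_\nu)$ now follows from (\ref{mix}) and Jensen's inequality.

Finally, $(V_t-Z_t)b$ is a nonrandom linear function of $\ve_t$ for each $b\in\R^{3p}$. So $a^TH(\bar P_j)b$ has the form in Lemma \ref{le3}(a). By the Cauchy-Schwarz inequality, its average conditional variance is at most $(a^T\Gamma a)(b^T\Gamma'b)$, where, for any $t>m$ in the second formula,
\[
\Gamma=\av{\hat Z_t^T\bar P_j\hat Z_t}_2,\qquad\Gamma'=\E\{(V_t-Z_t)^T\bar P_j(V_t-Z_t)\mid\mathcal F_m\}.
\]
By (\ref{block}) and (a), both matrices have norm at most $C$ and trace at most $Cj$. Lemma \ref{le2} with $q=j+s$ and a union bound give $\|H(\bar P_j)\|\le C\{(j+s)/m\}^{1/2}$ for all $j$. The matrix $H(I)$ is block diagonal, so $\|H(I)\|\le C\sqrt{s/m}$ by (a). By (c), $\sum_j\varpi_j\,j=\tr(I-\bar\Omega_\nu)\le3d(\nu)$. The bound on $H(\bar\Omega_\nu)$ follows from (\ref{mix}) and Jensen's inequality. \qqed

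\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aquaro, M., Bailey, N. and Pesaran, M.H. (2021). Estimation and inference for spatial models with heterogeneous coefficients: an application to US house prices. \emph{J. Appl. Econometrics} 36, 18--44.
\item Avarucci, M. and Zaffaroni, P. (2019). Robust nearly-efficient estimation of large panels with factor structures. arXiv:1902.11181.
\item Belloni, A., Chen, D., Chernozhukov, V. and Hansen, C. (2012). Sparse models and methods for optimal instruments with an application to eminent domain. \emph{Econometrica} 80, 2369--2429.
\item Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.
\item Chen, J., Cui, G., Sarafidis, V. and Yamagata, T. (2025). IV estimation of heterogeneous spatial dynamic panel models with interactive effects. arXiv:2501.18467.
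\item Chudik, A. and Pesaran, M.H. (2015). Common correlated effects estimation of heterogeneous dynamic panel data models with weakly exogenous regressors. \emph{J. Econometrics} 188, 393--420.
\item Cliff, A.D. and Ord, J.K. (1973). \emph{Spatial Autocorrelation}. Pion, London.
\item Combes, J.M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34, 251--270.
\item Daubechies, I., DeVore, R., Fornasier, M. and G\"unt\"urk, C.S. (2010). Iteratively reweighted least squares minimization for sparse recovery. \emph{Comm. Pure Appl. Math.} 63, 1--38.
\item Davidson, K.R. and Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366. North-Holland, Amsterdam.
\item Dou, B., Parrella, M.L. and Yao, Q. (2016). Generalized Yule-Walker estimation for spatio-temporal models with unknown diagonal coefficients. \emph{J. Econometrics} 194, 369--382. arXiv:1505.01177.
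\item Forni, M., Hallin, M., Lippi, M. and Zaffaroni, P. (2015). Dynamic factor models with infinite-dimensional factor spaces: one-sided representations. \emph{J. Econometrics} 185, 359--371.
\item Gao, Z., Ma, Y., Wang, H. and Yao, Q. (2019). Banded spatio-temporal autoregressions. \emph{J. Econometrics} 208, 211--230.
\item Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound. \emph{Bernoulli} 1, 59--79.
\item Jain, P. and Tewari, A. (2015). Alternating minimization for regression problems with vector-valued outputs. \emph{Advances in Neural Information Processing Systems} 28.
\item Mohan, K. and Fazel, M. (2012). Iterative reweighted algorithms for matrix rank minimization. \emph{J. Mach. Learn. Res.} 13, 3441--3473.
\item Moon, H.R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. \emph{Econometrica} 83, 1543--1579.
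\item Pesaran, M.H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. \emph{Econometrica} 74, 967--1012.
\item Reuvers, H. and Wijler, E. (2024). Sparse generalized Yule-Walker estimation for large spatio-temporal autoregressions with an application to NO$_2$ satellite data. \emph{J. Econometrics} 239. arXiv:2108.02864.
\item Tan, L., Chiong, K.X. and Moon, H.R. (2018). Estimation of high-dimensional seemingly unrelated regression models. arXiv:1811.05567.
\item Theil, H. (1971). \emph{Principles of Econometrics}. Wiley, New York.
\item Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\item Yu, J., de Jong, R. and Lee, L.F. (2008). Quasi-maximum likelihood estimators for spatial dynamic panel data with fixed effects when both $n$ and $T$ are large. \emph{J. Econometrics} 146, 118--134.
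\item Zellner, A. and Theil, H. (1962). Three-stage least squares: simultaneous estimation of simultaneous equations. \emph{Econometrica} 30, 54--78.
\item Zhivotovskiy, N. (2024). Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. \emph{Electron. J. Probab.} 29.
\end{list}

\end{document}
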